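\documentclass[10pt,final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Semantic Security by Public Discussion against Type II and Storage-Limited Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties observe the two components of $n$ i.i.d.\ samples of a finite source $(X,Y)$ and talk over an authenticated public channel. An eavesdropper of type II hears the entire discussion and only then reads, adaptively, $\alpha n$ sample pairs of her choice. We show that semantically secure communication at a positive rate is possible whenever $\alpha<2\rho/(1+\rho)$, where $\rho$ is the maximal correlation of the source. For the doubly symmetric binary source with crossover probability $p\in(0,1/2)$ this is tight, and the threshold is $(1-2p)/(1-p)$. It equals the threshold against an eavesdropper who sees a random subset, although the repetition protocol that attains the latter is broken by a type II eavesdropper.

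We also treat an eavesdropper who stores any function of the samples with $\lambda n$ output bits before the discussion starts. For every finite source, the threshold value of $\lambda$ is the least $I(X,Y;Z)$ over memoryless observations $Z$ that make the secret-key capacity zero. It lies between $I(X;Y)$ and Wyner's common information, and exceeds the former whenever the two differ. It equals Wyner's common information for positively correlated $q$-ary symmetric sources, for sources whose support graph has no 4-cycle, for uniform edge-transitive sources, and for products of these. The results for symmetric sources come from one lemma: a key can be distilled whenever the eavesdropper's mean-square error in estimating some sum $a(X)+b(Y)$ exceeds the variance of $a(X)-b(Y)$.
\end{abstract}

\section{Introduction}

Information theoretic security usually rests on a statistical model of what the eavesdropper observes. The wiretap channel of type II \cite{OW} replaces the model by a budget: the eavesdropper reads a fixed fraction of the symbols, and she decides which. Goldfeld, Cuff and Permuter \cite{GCP} found the semantic-security (SS) capacity of this channel when the main channel is noisy. It equals the secrecy capacity against a memoryless erasure channel, so the freedom to choose is worth nothing to the eavesdropper. Similar conclusions hold for more general one-way models \cite{NY,GB}.

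One-way transmission fails once the eavesdropper's observation is less noisy than the receiver's. Maurer \cite{Mau93} showed that two-way public discussion overcomes this limit (see also \cite{AC}). Consider the doubly symmetric binary source (DSBS) with crossover probability $p$, and let the eavesdropper see each pair $(X_i,Y_i)$ independently with probability $\alpha$. One-way discussion gives a key only for $\alpha<(1-2p)^2$ \cite[Theorem~6]{GGK}. Two-way discussion gives a key exactly when $\alpha<(1-2p)/(1-p)$ \cite{MW,GGK}.

The protocols behind this gain rely heavily on the statistical model. The parties publicly select a few blocks of samples, each of which carries one repeated bit. An eavesdropper who hears the selection learns every such bit by reading one sample per selected block. This attack is available whenever the samples persist, as they do in a stored record or a physical token. It is therefore natural to ask whether the gain from interaction survives a type II eavesdropper.

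We show that for the DSBS the whole range survives (Theorem~\ref{TH:dsbs}). The eavesdropper may wait until the discussion has ended and may then choose each position based on all she has seen. The threshold is still $(1-2p)/(1-p)$. For a general finite source with maximal correlation $\rho$, every fraction below $2\rho/(1+\rho)$ can be tolerated (Theorem~\ref{TH:typeII}).

We then give the eavesdropper a different freedom. She keeps an arbitrary function of $(X^n,Y^n)$ with $\lambda n$ output bits, computed before the discussion. This is the bounded-storage model \cite{Mau92} with noisy observations (see \cite{DS} for a one-way treatment with a short shared key). Reconciliation and privacy amplification \cite{BBCM} succeed for $\lambda<I(X;Y)$. We prove that, as far as feasibility is concerned, memoryless observations are the best use of the storage (Theorem~\ref{TH:storage}). For several classes of sources we evaluate the threshold and find that it is Wyner's common information \cite{Wyn} (Theorem~\ref{TH:wyner}). For the DSBS with $p=0.4$, interaction raises the tolerable fraction of reads from $0.04$ to $1/3$, and the tolerable storage from $0.029$ to $0.270$ bits per sample. All our results concern feasibility at a positive rate. We do not determine the capacities below the thresholds.

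The main tool is a single-letter sufficient condition for key agreement, stated in terms of mean-square errors. It is proved by summing many samples and retaining only rare, large values of the sums. The post-selection step follows the protocol of Navascu\'es et al.\ for Gaussian quantum states \cite{Nav}, and the central limit theorem carries it over to arbitrary finite sources. Against the type II eavesdropper, many such sums are formed from the \emph{same} samples with orthogonal sign patterns. We show that, however she spends her budget, she can concentrate it on only a bounded number of directions in the space of sums. A doubly-exponential concentration bound, used as in \cite{GCP}, then handles all her possible observations at once.

Section~\ref{SEC:prelim} collects notation and standard tools. Section~\ref{SEC:lemma} proves the mean-square lemma. Sections~\ref{SEC:II} and~\ref{SEC:st} treat the two eavesdroppers, and Section~\ref{SEC:sum} concludes.

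\section{Notations and Preliminaries}\label{SEC:prelim}

Logarithms are to base 2, $h$ is the binary entropy function and $\|\cdot\|$ is total variation distance. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. We set $\mmse(V|Z)=\Ex\Var(V|Z)$.

The source $T=(X,Y)$ has a PMF $P$ with finite support $\cT\subseteq\mathcal X\times\mathcal Y$. Its maximal correlation $\rho$ is the largest value of $\Ex[a(X)b(Y)]$ over functions with zero mean and unit variance. Its Wyner common information $C(X;Y)$ is the minimum of $I(T;W)$ over Markov chains $X-W-Y$.

In a \emph{protocol} on $k$ samples, Alice holds $X^k$ and Bob holds $Y^k$. Using private randomness, they exchange a fixed finite number of public messages from finite alphabets. The transcript is denoted by $F$. They then output $U$ and $U'$, respectively, in a finite set. A \emph{side information} is any random variable $Z$, with values in a standard Borel space, that is jointly distributed with $T$.

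\begin{definition}[Blocking Side Information]\label{DEF:block}
$Z$ is \emph{blocking} if $H(U|F,Z^k)\le H(U|F,U')$ for every $k$ and every protocol on $k$ samples, where the pairs $(T_i,Z_i)$ are i.i.d.
\end{definition}

By the coding theorems of \cite{Mau93,AC}, this says that the secret-key capacity $S(X;Y\|Z)$ is zero. If $X-W-Y$, then $W$ is blocking, because $U$ and $U'$ are independent given $(F,W^k)$.

Two elementary facts are used repeatedly. First, suppose that $(K,E)$ and $(\tilde K,\tilde E)$ are at total variation distance $\delta$, and that $K,\tilde K$ are $s$-bit strings. Conditioning on the failure of a maximal coupling gives
\begin{equation}
\big|H(K|E)-H(\tilde K|\tilde E)\big|\le\delta s+h(\delta).\label{EQ:cont}
\end{equation}
Second, if random vectors converge in distribution, then after adding independent nondegenerate Gaussian noise they converge in total variation. This follows from Scheff\'e's lemma, and we call it \emph{smoothing}.

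\begin{lemma}[Reconciliation and Hashing]\label{LEM:std}\
\begin{enumerate}
\item Let $(U_j,V_j)$ be i.i.d.\ and finite-valued, and let $r>H(U|V)$. There is a function of $U^N$ with at most $Nr$ bits which, together with $V^N$, determines $U^N$ with an error probability that is exponentially small in $N$.
\item Suppose that $\Pb\big(-\log P_{U|E}(U|E)<t\big)\le\epsilon$. Hash $U$ to $s$ bits by a random member of a 2-universal family. Jointly with $E$, the hash function and any fixed $r$-bit function of $U$, the result is within $\epsilon+2^{-(t-r-s)/2}$ of an independent uniform string.
\item Fix $\eta>0$ and a protocol on $k$ samples, and let $h_0=H(U|F,U')$ under $P^k$. There is a protocol on $Nk$ samples whose outputs have $\lfloor\eta N/4\rfloor$ bits and, under $P^{Nk}$, differ with exponentially small probability. Moreover, take any law of $(T,Z)$, with any marginal on $\cT$, under which $H(U|F,Z^k)\ge h_0+\eta$. Then, jointly with the transcript and $Z^{Nk}$, Alice's output is within $\epsilon_N$ of an independent uniform string, where $\epsilon_N\to0$ does not depend on that law.
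\end{enumerate}
\end{lemma}

Part 1 is the Slepian--Wolf theorem \cite{CK} and part 2 is the leftover hash lemma \cite{BBCM}. Appendix~\ref{APP:std} derives the stated forms of parts 2 and 3. Part 3 also shows that Definition~\ref{DEF:block} is symmetric in Alice and Bob.

\section{The Mean-Square Advantage Lemma}\label{SEC:lemma}

\begin{lemma}[Mean-Square Advantage]\label{LEM:ms}
If some real functions $a$ and $b$ satisfy
\begin{equation}
\mmse\big(a(X)+b(Y)\,\big|\,Z\big)>\Var\big(a(X)-b(Y)\big),\label{EQ:ms}
\end{equation}
then $Z$ is not blocking.
\end{lemma}

\begin{IEEEproof}
We may assume that $V=(a(X),b(Y))$ has zero mean. Let
\[
G=(G_1,G_2)=k^{-1/2}\textstyle\sum_{i=1}^kV_i+\cN(0,\Id).
\]
Using private noise, Alice forms $G_1$ and Bob forms $G_2$. Put
\[
\Sigma_1=\Cov(V)+\Id,\qquad\Sigma_2=\Ex\Cov(V|Z)+\Id,
\]
and $D=\mathrm{diag}(1,-1)$. By \eqref{EQ:ms}, the relation $\Sigma_2\preceq D\Sigma_1D$ fails on the vector $(1,1)$. Inversion reverses the order on positive definite matrices, so there is a vector $v$ with
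\begin{equation}
e_2\triangleq\tfrac12v^\top\Sigma_2^{-1}v<\tfrac12(Dv)^\top\Sigma_1^{-1}(Dv)\triangleq e_1.\label{EQ:exp}
\end{equation}
After a small perturbation, $v_1v_2\ne0$.

Fix $t$ with $t|v_1|>1$ and $t|v_2|>1$. Alice looks for a sign $U\in\{\pm1\}$ with $|G_1-Utv_1|\le1$, and Bob looks for a sign $U'$ with $|G_2-U'tv_2|\le1$. Each announces whether such a sign exists. If either search fails, both output $+1$. Below, the constants in $O(t)$ depend only on $\Sigma_1$, $\Sigma_2$ and $v$.

The outputs differ exactly when $G\in\pm(tDv+[-1,1]^2)$. Since $G$ tends to $\cN(0,\Sigma_1)$, Fano's inequality gives
\begin{equation}
\limsup_{k\to\infty}H(U|F,U')\le e^{-e_1t^2+O(t)}.\label{EQ:bob}
\end{equation}

Next let $p_\pm=\Pb\big(G\in\pm(tv+[-1,1]^2)\big|Z^k\big)$. As $h(x)\ge2\min\{x,1-x\}$, we have
\[
H(U|F,Z^k)\ge2\,\Ex\min\{p_+,p_-\}.
\]
Given $Z_1,Z_2,\dots$, the vectors $V_i-\Ex[V_i|Z_i]$ are independent, centered and bounded. Their average covariance tends almost surely to $\Ex\Cov(V|Z)$. By Lindeberg's theorem and smoothing, the conditional law of $G-\Ex[G|Z^k]$ almost surely tends to $\cN(0,\Sigma_2)$ in total variation. By Markov's inequality, $|\Ex[G|Z^k]|^2\le2\,\mathrm{tr}\,\Sigma_1$ with probability at least $1/2$. Hence
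\begin{equation}
\liminf_{k\to\infty}H(U|F,Z^k)\ge e^{-e_2t^2-O(t)}.\label{EQ:eve}
\end{equation}
By \eqref{EQ:exp}, the bound in \eqref{EQ:eve} exceeds the one in \eqref{EQ:bob} for large $t$. Fixing such a $t$ and then a large $k$ proves the lemma.
\end{IEEEproof}

\section{The Type II Eavesdropper}\label{SEC:II}

\subsection{Problem Definition}

An $(n,R)$ \emph{code} is a protocol on $n$ samples in which Alice also holds a message $m\in\{0,1\}^s$, with $s\ge nR$, and Bob outputs an estimate of $m$. Its error probability is maximized over $m$.

An \emph{$\alpha$-eavesdropper of type II} knows the code and receives the complete transcript $F$. She then reads at most $\alpha n$ of the pairs $T_i=(X_i,Y_i)$, one at a time. Each index may depend on $F$ and on the values already read. Her observation $E$ is the list of indices and values.

\begin{definition}[SS Metric]
The SS metric of a code is the maximum of $I(M;F,E)$ over all message distributions and all admissible eavesdroppers.
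\end{definition}

Randomized eavesdroppers do not increase the metric, even when their coins are included in $E$, since one may condition on the coins.

\begin{definition}[Achievability and Threshold]\label{DEF:ach}
A rate $R$ is achievable if, for some $c>0$ and all large $n$, there are $(n,R)$ codes whose error probability and SS metric are at most $e^{-cn}$. The threshold $\alpha^\star(P)$ is the supremum of those $\alpha$ for which some $R>0$ is achievable, or zero if there are none.
\end{definition}

A uniformly drawn message is a secret key, so the results below also apply to key agreement.

\subsection{Results}

\begin{theorem}[General Sources]\label{TH:typeII}
For every finite source,
\[
\alpha^\star(P)\ge\frac{2\rho}{1+\rho}.
\]
\end{theorem}

\begin{theorem}[Threshold of the DSBS]\label{TH:dsbs}
For the DSBS with crossover probability $p\in(0,1/2)$,
\[
\alpha^\star(P)=\frac{1-2p}{1-p}.
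\]
\end{theorem}

\begin{remark}
Theorem~\ref{TH:dsbs} also holds when Alice chooses the inputs of a binary symmetric main channel, possibly during the discussion, and a tap shows both ends of one channel use. Uniform inputs give the direct part. For the converse, the variable $W$ of Section~\ref{SUB:conv} has the property that each function $(x,y)\mapsto P_{Y,W|X}(y,w|x)$ factorizes. The parties' views therefore remain independent given $(F,W^n)$.
\end{remark}

\subsection{Proofs}

\subsubsection{Theorem~\ref{TH:typeII}}
Assume that $\rho>0$, and let $a$ and $b$ attain it. Fix
\[
\alpha<\alpha_0<\alpha_1<\beta<\frac{2\rho}{1+\rho},
\]
and an integer $r$ with $\alpha_0+1/r\le\alpha_1$. For $\epsilon>0$ put $\omega^2=2(1+\rho+\epsilon)$. Since $(1+\rho)(1-\beta)>1-\rho$, we can fix $\epsilon$ so small that
\begin{equation}
\omega^2(1+\epsilon-\beta)>2(1-\rho+\epsilon)+\epsilon\omega^2.\label{EQ:eps}
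\end{equation}
We first build a protocol on a block of fixed length, and then combine many blocks.

\textbf{Signed Sums:} A block has $n_0=N\ell$ samples, divided into $N=r2^d$ \emph{cells} of size $\ell$. The integers $d$ and $\ell$ are chosen later. Cell $c$ carries a sign vector $\mathbf u_c\in\{\pm1\}^d$, and every sign vector is used $r$ times. Alice computes
\begin{align*}
A_c&=\ell^{-1/2}\textstyle\sum_{i\in c}a(X_i)+\cN(0,\epsilon),\\
\mathbf A&=N^{-1/2}\textstyle\sum_cA_c\mathbf u_c+\cN\big(0,\tfrac12\epsilon\omega^2\Id\big),
\end{align*}
with independent private noises. Bob computes $A'_c$ and $\mathbf A'$ from the values $b(Y_i)$ in the same way.

In the \emph{Gaussian model}, the pairs $(A_c,A'_c)$ are replaced by their limits as $\ell\to\infty$. These are i.i.d.\ centered Gaussian pairs with variances $1+\epsilon$ and covariance $\rho$. Put
\begin{align*}
\xi_c&=(A_c+A'_c)/\omega,&G&=(\mathbf A+\mathbf A')/\omega,\\
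\zeta_c&=A_c-A'_c,&G^-&=\mathbf A-\mathbf A'.
\end{align*}
In this model $(\xi,G)$ is independent of $(\zeta,G^-)$, the $\xi_c$ are standard Gaussian, and
\begin{equation}
G=N^{-1/2}\textstyle\sum_c\xi_c\mathbf u_c+\cN(0,\epsilon\Id).\label{EQ:G}
\end{equation}
Because $\sum_c\mathbf u_c\mathbf u_c^\top=N\,\Id$, the $d$ coordinate pairs of $(\mathbf A,\mathbf A')$ are i.i.d.

\textbf{A Memoryless Comparison:} Define
\[
\psi(x)=\frac1{1+\epsilon-x}-\frac1{1+\epsilon},
\]
and let $Z^d=\big(G+\cN(0,\Id/\psi(\beta)),\,G^-\big)$. For each coordinate $i$, the left side of \eqref{EQ:eps} is $\mmse(\mathbf A_i+\mathbf A'_i|Z_i)$ and the right side is $\Var(\mathbf A_i-\mathbf A'_i)$. Both quantities are continuous in $L^2$. The strict inequality thus persists when $\mathbf A_i$ and $\mathbf A'_i$ are quantized finely to finite alphabets.

Lemmas~\ref{LEM:ms} and~\ref{LEM:std} now give a protocol on the quantized vectors, with outputs $K,K'$ of $s=\Theta(d)$ bits. In the Gaussian model, as $d\to\infty$,
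\begin{equation}
\Pb(K\ne K')\le e^{-\Omega(d)},\quad H(K|F,Z^d)=s-o(d).\label{EQ:ideal}
\end{equation}
This is the protocol used on a block. The next lemma says that adaptive reading is hardly more useful than $Z^d$.

\begin{lemma}[Adaptive Reading]\label{LEM:adapt}
In the Gaussian model, let an eavesdropper be given $F$, $\zeta$ and $G^-$, and let her read $\xi_c$ for at most $\alpha_1N$ adaptively chosen cells. Her total observation $E$ satisfies
\[
H(K|F,E)\ge H(K|F,Z^d)-c_0\log(1+d),
\]
where $c_0$ depends only on $\epsilon$, $\alpha_1$ and $\beta$.
\end{lemma}

\begin{IEEEproof}
Condition on $(\zeta,G^-)$ throughout. Then $(F,K)-G-\xi$ is a Markov chain. Note also that $H(K|F,Z^d,\zeta)=H(K|F,Z^d)$. We simulate the eavesdropper's readings from $Z^d$ and a bounded number of additional scalars.

For $J\succeq0$, an \emph{observation of precision $J$} is a vector $JG+\cN(0,J)$ with fresh noise. The sum of two conditionally independent observations is an observation, and their precisions add. The sum is a sufficient statistic for $G$. Therefore, if $0\preceq J_1\preceq J$, an observation of precision $J$ can be split, without knowing $G$, into conditionally independent observations of precisions $J_1$ and $J-J_1$.

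For a fixed set $\cS$ of cells let $M_\cS=N^{-1}\sum_{c\in\cS}\mathbf u_c\mathbf u_c^\top\preceq\Id$. By \eqref{EQ:G}, $\Cov(G|\xi_\cS)=(1+\epsilon)\Id-M_\cS$. The Fisher information of $\xi_\cS$ about $G$ is thus
\[
J_\cS=\big((1+\epsilon)\Id-M_\cS\big)^{-1}-(1+\epsilon)^{-1}\Id.
\]
It increases with $\cS$, and $J_\cS\preceq\Id/\epsilon$.

Let $c\notin\cS$. Given $(G,\xi_\cS)$, the variable $\xi_c$ is Gaussian with some variance $\sigma^2>0$. Its mean is $\mathbf q^\top G$, for some vector $\mathbf q$, plus a linear function of $\xi_\cS$. The chain rule for Fisher information gives $\mathbf q\mathbf q^\top/\sigma^2=J_{\cS\cup\{c\}}-J_\cS$. Hence $\xi_c$ can be generated from $\xi_\cS$ and an observation of precision $J_{\cS\cup\{c\}}-J_\cS$. The same conditional law applies under adaptive reading, given $(G,F,K)$ and the earlier answers, because each index is a function of $F$ and those answers.

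We next show that $J_\cS$ is almost isotropic. The diagonal entries of $M_\cS$ equal $x=|\cS|/N$. For $i<i'$, the entry $(i,i')$ is the inner product of the indicator of $\cS$ with the function $c\mapsto u_{c,i}u_{c,i'}$, under the uniform law on cells. These functions are orthonormal, so Bessel's inequality gives $\|M_\cS-x\Id\|_F^2\le2$. By the resolvent identity,
\begin{equation}
\|J_\cS-\psi(x)\Id\|_F^2\le2/\epsilon^4.\label{EQ:frob}
\end{equation}

Fix $\psi_0\in(\psi(\alpha_1),\psi(\beta))$ and let
\[
\Lambda=\frac{\psi(\beta)}{\epsilon\,(\psi(\beta)-\psi_0)}.
\]
The simulator keeps a list of orthonormal vectors, initially empty. Let $\Pi$ be the projection onto their span. When the cells in $\cS$ have been read, the simulator also holds a \emph{reserve}, which is an observation of precision
\[
\psi(\beta)\Id+\Lambda\Pi-J_\cS.
\]
The initial reserve is obtained from $Z^d$.

Suppose that cell $c$ is requested, and let $\cS'=\cS\cup\{c\}$. As long as some unit vector $v$ orthogonal to the list has $v^\top J_{\cS'}v>\psi_0$, the simulator appends $v$ to the list. It then asks a genie for an observation of precision $\Lambda vv^\top$ and adds it to the reserve. When no such $v$ is left, every vector $z$ satisfies
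\begin{align*}
z^\top J_{\cS'}z&\le\Big(\sqrt{\psi_0}\,|z-\Pi z|+|\Pi z|/\sqrt\epsilon\Big)^2\\
&\le\psi(\beta)|z|^2+\Lambda|\Pi z|^2,
\end{align*}
by the triangle and Cauchy--Schwarz inequalities. The precision of the reserve therefore dominates $J_{\cS'}-J_\cS$. The simulator splits off this part and uses it to answer the request.

All choices of $c$ and $v$ depend only on $F$ and the earlier answers. By induction, given $(G,F,K)$ and those answers, the reserve is an observation of the stated precision. The answers thus have the correct joint law with $(F,K)$.

Let $\cS$ be the final set. Every listed $v$ has $v^\top J_\cS v>\psi_0$, while $\psi(|\cS|/N)\le\psi(\alpha_1)$. The list is orthonormal, so by \eqref{EQ:frob} its length is at most
\[
2\epsilon^{-4}\big(\psi_0-\psi(\alpha_1)\big)^{-2}.
\]
Pad the genie's replies to a fixed number by using $v=0$. Each reply is equivalent to a scalar $\sqrt\Lambda\,v^\top G+\cN(0,1)$, whose second moment is at most $1+\Lambda\Ex|G|^2$. Given $F$, $Z^d$, the simulator's coins and the earlier replies, it carries at most $\frac12\log(1+\Lambda(1+\epsilon)d)$ bits about $K$. Summing over the replies proves the lemma.
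\end{IEEEproof}

\begin{lemma}[One Block]\label{LEM:block}
For every $\delta>0$ one can choose $d$ and $\ell$, with $s$ arbitrarily large, so that for the actual source $H(K|K')\le1/2$, and $H(K|F,E)\ge(1-\delta)s$ for every $\alpha_0$-eavesdropper of type II on the block.
\end{lemma}

\begin{IEEEproof}
Call the samples that share a sign vector a \emph{class}. The joint law of $(T^{n_0},F,K)$ is invariant under permutations within classes. We may therefore assume that the eavesdropper reads each class in its natural order. She then touches at most $\alpha_0N+2^d\le\alpha_1N$ cells.

Given $(A_c,A'_c)$, the samples in cell $c$ are independent of $(F,K)$ and of the other cells. The eavesdropper can thus be simulated by a randomized one who reads only the pairs $(A_c,A'_c)$, for at most $\alpha_1N$ cells.

In the Gaussian model, Lemma~\ref{LEM:adapt}, \eqref{EQ:ideal} and Fano's inequality give $H(K|F,E)\ge(1-\delta/2)s$ and $H(K|K')\le1/4$ for all large $d$. Fix such a $d$. By smoothing, the actual law of $(A_c,A'_c)_c$ tends to the Gaussian one in total variation as $\ell\to\infty$. The claim follows from \eqref{EQ:cont}, uniformly over eavesdroppers.
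\end{IEEEproof}

\textbf{The Code:} Let $\gamma=(1-\alpha/\alpha_0)/3$. Choose $\delta$ and $s$ in Lemma~\ref{LEM:block} so that $\gamma s\ge14$ and so that $\delta_1=2\delta+2/s$ satisfies $\delta_1^\gamma\le1/16$.

The parties run the block protocol on $B=\lfloor n/n_0\rfloor$ disjoint blocks and ignore the remaining samples. By Lemma~\ref{LEM:std}, Alice can announce a $B$-bit string $w=w(K^B)$ from which Bob recovers $K^B$ with exponentially small error probability. To send $m\in\{0,1\}^B$, she also announces
\[
\chi=m\oplus g(K^B),
\]
where $g$ is a fixed function chosen below. The code is reliable, and its rate tends to $1/n_0$.

\textbf{Security Analysis:} The \emph{state} $\sigma$ of a block consists of its transcript, the indices read in it and their values. We identify $\sigma$ with the event that the transcript and those samples take the given values. Let $\pi_\sigma$ be the law of $K$ given this event. A block is \emph{light} if at most $\alpha_0n_0$ of its samples are read. It is \emph{exposed} if it is light and $\pi_\sigma(K)>2^{-s/2}$.

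Consider an attack on a single block that keeps it light. By Lemma~\ref{LEM:block}, $\log(2^s\pi_\sigma(K))$ has mean at most $\delta s$. Its negative part has mean at most 1, because $x\log(1/x)\le1$. By Markov's inequality, the block ends up exposed with probability at most $\delta_1$.

To pass to many blocks we use a product argument for decision trees, in the spirit of \cite{NRS}. Let $V(\sigma)$ be the largest conditional probability of ending up exposed, over all ways to continue from $\sigma$. Then $V$ has mean at most $\delta_1$ at the initial state, and no reading increases its conditional mean.

Fix a deterministic eavesdropper and a value of $(w,\chi)$. Run her strategy with this value, whether or not it is the true one. Given her history, the blocks are independent, and each is conditioned on its own state. For any set $\mathcal J$ of blocks, $\prod_{j\in\mathcal J}V(\sigma_j)$ is therefore a supermartingale. Hence all blocks in $\mathcal J$ end up exposed with probability at most $\delta_1^{|\mathcal J|}$.

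Take a union bound over $\mathcal J$, $w$ and $\chi$. For every message, the true attack exposes $\gamma B$ or more blocks with probability at most $8^B\delta_1^{\gamma B}\le2^{-B}$. For large $n$, at least $2\gamma B$ blocks are light. From now on let $\sigma=(\sigma_1,\dots,\sigma_B)$ and $\pi_\sigma=\prod_j\pi_{\sigma_j}$. Since $\gamma s/2\ge7$, the final state satisfies
\begin{equation}
\Pb\big(\pi_\sigma(K^B)>2^{-7B}\,\big|\,M=m\big)\le2^{-B}.\label{EQ:flat}
\end{equation}

For each $\sigma$ and $w$, let $\mu_{\sigma,w}$ be the restriction of $\pi_\sigma$ to those $k^B$ with $w(k^B)=w$ and $\pi_\sigma(k^B)\le2^{-7B}$. Let $\bar\mu_{\sigma,w}$ be its total mass. Draw $g$ as a uniformly random function into $\{0,1\}^B$. The squared weights of $\mu_{\sigma,w}$ sum to at most $2^{-7B}$. By Hoeffding's inequality, for each $z\in\{0,1\}^B$ the bound
\begin{equation}
\big|\mu_{\sigma,w}(g^{-1}(z))-2^{-B}\bar\mu_{\sigma,w}\big|\le2^{-3B}\label{EQ:hash}
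\end{equation}
fails with probability at most $2\exp(-2^{B+1})$. There are only exponentially many triples $(\sigma,w,z)$. As in \cite{GCP} (see also \cite{DSS}), for large $n$ we may therefore fix one $g$ that satisfies \eqref{EQ:hash} for all of them.

For each $(w,\chi)$, the possible final states of the eavesdropper's strategy partition the probability space. Given $m$, her view $(\sigma,w,\chi)$ has probability
\[
\Pb(\sigma)\,\pi_\sigma\big\{k^B:w(k^B)=w,\ g(k^B)=\chi\oplus m\big\}.
\]
Compare this with $\Pb(\sigma)2^{-B}\bar\mu_{\sigma,w}$, which does not depend on $m$. By \eqref{EQ:flat} and \eqref{EQ:hash}, the $\ell_1$ distance between the two is at most $2^{-B}+2^{2B}2^{-3B}=2^{1-B}$. The views under any two messages are thus within $2^{1-B}$ in total variation. By \eqref{EQ:cont}, the SS metric is at most $B2^{1-B}+h(2^{1-B})$. This proves Theorem~\ref{TH:typeII}.

\subsubsection{Theorem~\ref{TH:dsbs}}\label{SUB:conv}
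The DSBS has $\rho=1-2p$, so Theorem~\ref{TH:typeII} gives the direct part. The converse uses the attack of \cite{MW}. Let $\alpha>\bar\alpha=(1-2p)/(1-p)$, and select each index independently with probability $\bar\alpha$. Put $W_i=X_i$ if $i$ is selected and $X_i=Y_i$, and put $W_i=*$ otherwise. Since $(1-p)(1-\bar\alpha)=p$, the pair $T_i$ is uniform given $W_i=*$. Thus $X-W-Y$, and $W$ is blocking.

The eavesdropper can afford to read all selected indices with probability $1-o(1)$. Suppose that a positive rate is achievable, and let Alice draw an $s$-bit message uniformly. Security and \eqref{EQ:cont} give $H(M|F,W^n)=s-o(s)$. Fano's inequality gives $H(M|F,\hat M)=o(s)$. This contradicts the fact that $W$ is blocking.

\section{The Storage-Limited Eavesdropper}\label{SEC:st}

\subsection{Problem Definition}

An eavesdropper with \emph{storage rate $\lambda$} knows the code and chooses any function $\phi$ on $\cT^n$ with at most $2^{n\lambda}$ values. She observes $E=\phi(T^n)$ and the transcript $F$. The function may not depend on $F$. Codes, the SS metric and the threshold $\lambda^\star(P)$ are defined as in Section~\ref{SEC:II}, with this class of eavesdroppers.

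\subsection{Results}

\begin{theorem}[Memoryless Attacks Suffice]\label{TH:storage}
For every finite source,
\begin{equation}
\lambda^\star(P)=\min\big\{I(X,Y;Z):Z\text{ is blocking}\big\}.\label{EQ:lam}
\end{equation}
\end{theorem}

Being blocking is a multi-letter condition. The next theorem nevertheless evaluates \eqref{EQ:lam} for several classes of sources. We view $\cT$ as the edge set of a bipartite graph on $\mathcal X$ and $\mathcal Y$.

\begin{theorem}[Common Information]\label{TH:wyner}
Every finite source satisfies $I(X;Y)\le\lambda^\star(P)\le C(X;Y)$, and the first inequality is strict whenever $I(X;Y)<C(X;Y)$. Moreover, $\lambda^\star(P)=C(X;Y)$ in each of the following cases:
\begin{enumerate}
\item $P(x,y)=\frac\theta q\mathbf 1\{x=y\}+\frac{1-\theta}{q^2}$ on $\{1,\dots,q\}^2$, with $\theta\in[0,1]$;
\item $\cT$ contains no 4-cycle;
\item $P$ is uniform on $\cT$, and the side-preserving automorphisms of the graph act transitively on $\cT$;
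\item $P$ is a product of finitely many such sources.
\end{enumerate}
\end{theorem}

\begin{remark}
For the DSBS with $p\le1/2$, case 1 and Wyner's formula \cite{Wyn} give
\[
\lambda^\star=1+h(p)-2h\Big(\frac{1-\sqrt{1-2p}}2\Big).
\]
As $\rho=1-2p\to0$, this is of order $\rho$, whereas $I(X;Y)$ is of order $\rho^2$. Case 2 covers erasure channels and Z-channels with any input law, as well as random oblivious transfer. Case 3 covers, for example, uniformly random pairs of disjoint subsets of given sizes.
\end{remark}

\begin{remark}
Interaction is needed to pass $I(X;Y)$. Let $Z$ be a conditionally independent copy of $Y$ given $X$. If only Alice speaks, then $H(M|F,Z^n)=H(M|F,Y^n)$. The converse below then applies for every $\lambda>I(T;Z)=I(X;Y)$.
\end{remark}

\subsection{Proofs}

A side information may be replaced by the posterior that it induces on $\cT$. Accordingly, let $\mathfrak M$ be the set of Borel probability measures on the simplex of PMFs on $\cT$. It is compact in the weak topology. Each $\nu\in\mathfrak M$ defines a pair $(T,Z)$ by drawing $Z\sim\nu$ and then $T\sim Z$. Put $\bar\nu=\Ex Z$ and $I(\nu)=\Ex D(Z\|P)$, so that $I(\nu)=I(T;Z)$ when $\bar\nu=P$.

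Both quantities are continuous in $\nu$. For a fixed protocol, so is $H_\nu(U|F,Z^k)$, being the integral of a continuous function against $\nu^k$. The blocking measures with $\bar\nu=P$ therefore form a closed set, which is nonempty because $Z=T$ is blocking. Hence the minimum in \eqref{EQ:lam} is attained. Denote it by $\lambda_0$.

\subsubsection{Theorem~\ref{TH:storage} - Converse}
Let $Z$ be blocking and let $\lambda>I(T;Z)$. The eavesdropper synthesizes $Z^n$ as in \cite{Cuff}. Draw a codebook $\mathcal C$ of $\lfloor2^{n\lambda}\rfloor$ i.i.d.\ words $Z^n(e)$. In an ideal experiment, $E$ is uniform and $T^n$ is generated from $Z^n(E)$ through $P_{T|Z}^n$. Averaged over $\mathcal C$, the pair $(T^n,Z^n(E))$ is then exactly i.i.d. By soft covering \cite[Lemmas 1 and 2]{GCP}, $\Ex\|P_{T^n|\mathcal C}-P^n\|\to0$.

In the actual experiment, the eavesdropper draws $E$ from its ideal conditional law given $(T^n,\mathcal C)$. The two experiments are within $o(1)$ in total variation. Suppose that a positive rate is achievable, and let the $s$-bit message be uniform. By \eqref{EQ:cont}, in the ideal experiment
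\[
H\big(M\big|F,Z^n(E)\big)\ge H(M|F,E,\mathcal C)=s-o(s).
\]
Since $H(M|F,\hat M)=o(s)$, this contradicts the fact that $Z$ is blocking.

\subsubsection{Theorem~\ref{TH:storage} - Direct Part}
Fix $0\le\lambda<\lambda_2<\lambda_1<\lambda_0$ and put $\kappa=1-\lambda_2/\lambda_1$. Choose $\delta>0$ with $7\delta+h(2\delta)\le\kappa/2$. We start with one protocol that works against all memoryless observations of low rate.

\begin{lemma}[A Universal Bit]\label{LEM:univ}
There are $\tau,w_0>0$ and a protocol on $k$ samples, with transcript $F^\circ$ and one-bit outputs, that has three properties. Under $P^k$, $\Pb(U\ne U')\le\delta$. The kernel $w(f^\circ,u|t^k)$ that generates $(F^\circ,U)$ is everywhere at least $w_0$. Finally, for all $\nu\in\mathfrak M$,
\begin{equation}
H_\nu(U|F^\circ,Z^k)\ge1-\delta-\frac{I(\nu)}{\lambda_1}-\frac{\|\bar\nu-P\|}\tau.\label{EQ:univ}
\end{equation}
\end{lemma}

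\begin{IEEEproof}
The set $\{\nu:\bar\nu=P,\ I(\nu)\le\lambda_1\}$ is compact and contains no blocking measure. It is therefore covered by finitely many open sets
\[
\mathcal O_j=\big\{\nu:H_\nu(U_j|F_j,Z^{k_j})>h_j+\eta_j\big\}.
\]
Here each $j$ refers to a protocol, $\eta_j>0$, and $h_j=H(U_j|F_j,U'_j)$ is computed under $P^{k_j}$.

Apply part 3 of Lemma~\ref{LEM:std} to each of these protocols, on disjoint samples. Each party outputs the XOR of the first bits of its keys. With enough repetitions, the error probability is at most $\delta/2$, and the left side of \eqref{EQ:univ} is at least $1-\delta/2$ on $\bigcup_j\mathcal O_j$.

Now replace each message, and Alice's output, by a uniformly random one with a small probability. This makes the kernel positive. By \eqref{EQ:cont}, it costs at most $\delta/2$ in both bounds if the probability is small enough.

By compactness, there is a $\tau>0$ such that $\bigcup_j\mathcal O_j$ contains every $\nu$ with $I(\nu)\le\lambda_1$ and $\|\bar\nu-P\|\le\tau$. For all other $\nu$, the right side of \eqref{EQ:univ} is negative.
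\end{IEEEproof}

\textbf{Sampling:} We follow the sample-then-extract approach \cite{Vad}. On a block of $n_0$ samples, Alice announces $k$ independent uniform positions $\mathbf I$. The parties run the protocol of Lemma~\ref{LEM:univ} on those samples. The transcript of the block is $F=(\mathbf I,F^\circ)$. Let $\Delta(\mathbf t)$ be the total variation distance between $P$ and the empirical PMF of $\mathbf t\in\cT^{n_0}$.

\begin{lemma}[Arbitrary Block Laws]\label{LEM:pin}
For all large $n_0$ and every PMF $Q$ on $\cT^{n_0}$,
\[
H_Q(U|F)\ge1-3\delta-\frac{D(Q\|P^{n_0})}{n_0\lambda_1}-\frac{\Ex_Q\Delta}\tau.
\]
\end{lemma}

The proof is in Appendix~\ref{APP:pin}. Fix $n_0$ so large that, in addition, $k^2\le\delta n_0$, $k\log|\cT|\le\delta n_0\lambda_1$ and $\Ex_{P^{n_0}}\Delta\le\tau\delta/2$. The first condition gives $\Pb(U\ne U')\le2\delta$.

\textbf{Many Blocks:} Run this protocol independently on $B=\lfloor n/n_0\rfloor$ blocks $\bT=(\bT_1,\dots,\bT_B)$. For any law $Q$ of $\bT$, the chain rule gives
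\[
H_Q(U^B|F^B)\ge\textstyle\sum_jH_Q(U_j|F_j,F_{>j},\bT_{<j}),
\]
because $(U_{<j},F_{<j})$ is generated from $\bT_{<j}$ with independent randomness. Apply Lemma~\ref{LEM:pin} to the law of $\bT_j$ given $(F_{>j},\bT_{<j})$. The expected divergences sum to
\begin{align*}
&D(Q\|P^{n_0B})+\textstyle\sum_jI(\bT_j;F_{>j}|\bT_{<j})\\
&\quad\stackrel{(a)}=D(Q\|P^{n_0B})+\textstyle\sum_jI(F_j;\bT_{<j}|F_{>j})\\
&\quad\stackrel{(b)}\le D(Q\|P^{n_0B})+Bk\log|\cT|,
\end{align*}
where (a) is the Csisz\'ar sum identity, and (b) holds because $F_j$ is generated from independent positions and the $k$ values found there.

Let $\mathcal G=\{\mathbf t:\sum_j\Delta(\mathbf t_j)\le B\tau\delta\}$. By Hoeffding's inequality, its complement has exponentially small probability under $P^{n_0B}$. We have shown that every $Q$ supported on $\mathcal G$ with $D(Q\|P^{n_0B})\le n_0B\lambda_2$ satisfies
\begin{equation}
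H_Q(U^B|F^B)\ge B(\kappa-5\delta).\label{EQ:shannon}
\end{equation}

\textbf{Security Analysis:} Fix the eavesdropper's function. For each value $e$ of $E$, let
\[
\iota_e(u^B,f^B)=-\log\Pb(U^B=u^B|F^B=f^B,E=e).
\]
Let $\bar\iota_e(\mathbf t)$ be the mean of $\iota_e(U^B,F^B)$ when the protocol is run on $\mathbf t$. Define $\mathcal B_e=\{\mathbf t\in\mathcal G:\bar\iota_e(\mathbf t)<B(\kappa-5\delta)\}$. We claim that
\begin{equation}
\Pb(E=e,\ \bT\in\mathcal B_e)\le2^{-n_0B\lambda_2}.\label{EQ:bad}
\end{equation}
Otherwise \eqref{EQ:shannon} applies to the law $Q$ of $\bT$ given this event. Cross-entropy is at least entropy, so $\Ex_Q\bar\iota_e\ge B(\kappa-5\delta)$. This contradicts the definition of $\mathcal B_e$. Summing \eqref{EQ:bad} over $e$ shows that $\bar\iota_E(\bT)\ge B(\kappa-5\delta)$, except with exponentially small probability.

Writing $\mathbf t_j(\mathbf i_j)$ for the sampled entries of block $j$, we have
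\[
2^{-\iota_e}=\frac{\sum_{\mathbf t}\Pb(\mathbf t|e)\prod_jw\big(f^\circ_j,u_j\big|\mathbf t_j(\mathbf i_j)\big)}{\sum_{\mathbf t}\Pb(\mathbf t|e)\prod_jw\big(f^\circ_j\big|\mathbf t_j(\mathbf i_j)\big)}.
\]
Every kernel value lies in $[w_0,1]$. Changing one pair $(f_j,u_j)$ therefore changes $\iota_e$ by at most $2\log(1/w_0)$. These pairs are independent given $T^n$, so McDiarmid's inequality yields
\[
\Pb\big(\iota_E(U^B,F^B)<B(\kappa-6\delta)\big)\le e^{-\Omega(n)},
\]
uniformly over the eavesdropper's function.

By part 1 of Lemma~\ref{LEM:std}, Alice can convey $U^B$ to Bob with at most $B(h(2\delta)+\delta)$ public bits. By part 2, a public hash of $U^B$ to $\lfloor\kappa B/4\rfloor$ bits is exponentially close to a uniform string that is independent of the eavesdropper's view. Alice uses it as a one-time pad. By \eqref{EQ:cont}, the SS metric is exponentially small. The rate tends to $\kappa/(4n_0)>0$, which proves Theorem~\ref{TH:storage}.

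\subsubsection{Theorem~\ref{TH:wyner}}
Every $W$ with $X-W-Y$ is blocking, so $\lambda^\star\le C(X;Y)$. In the rest of the proof, $Z$ attains the minimum in \eqref{EQ:lam}.

\textbf{Mutual Information:} The silent protocol with outputs $X$ and $Y$ shows that $I(X;Z)\ge I(X;Y)$. By symmetry, $I(Y;Z)\ge I(X;Y)$. In particular, $\lambda^\star\ge I(X;Y)$.

If equality holds, then $I(Y;Z|X)=I(X;Z|Y)=0$. The law of $Z$ given $T$ then depends only on the connected component $L$ of the graph that contains $T$. Hence
\[
H(L)\ge I(T;Z)=I(X;Y)=H(L)+I(X;Y|L).
\]
It follows that $X-L-Y$ and that $C(X;Y)\le H(L)=I(X;Y)$.

\textbf{Case 1:} Let $r_Z=\frac12(P_{X|Z}+P_{Y|Z})$, a random PMF on $\{1,\dots,q\}$. Take both $a$ and $b$ to be the indicator of a symbol $x$. By Lemma~\ref{LEM:ms},
\[
\Ex\big(a(X)+b(Y)\big)^2-4\,\Ex r_Z(x)^2\le\Ex\big(a(X)-b(Y)\big)^2.
\]
That is, $\Ex r_Z(x)^2\ge P(x,x)$. Summing over $x$ gives
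\[
\Ex|r_Z|^2\ge\Pb(X=Y)\ge1/q.
\]

We now symmetrize, as in Witsenhausen's evaluation of the common information \cite{Wit}. Define a random PMF $W$ as follows. With some probability it is a uniformly permuted copy of $r_Z$, and otherwise it is the uniform PMF. Choose the probability so that $\Ex|W|^2=\Pb(X=Y)$.

The law of two independent draws from $W$ is invariant under relabeling of the symbols, and it has the right agreement probability. It therefore equals $P$, and $X-W-Y$. By concavity of entropy,
\[
H(T|Z)\le2\,\Ex H(r_Z)\le2\,\Ex H(W)=H(T|W),
\]
where $H(r_Z)$ and $H(W)$ are the entropies of these random PMFs. Thus $I(T;Z)\ge I(T;W)\ge C(X;Y)$.

\textbf{Cases 2 and 3:} We claim that, almost surely, $P_{T|Z}$ is supported in a product set contained in $\cT$. This follows from the swapping protocol of \cite{GGK}. Suppose that $(x_1,y_2)\notin\cT$, and that with positive probability both $(x_1,y_1)$ and $(x_2,y_2)$ lie in the support of $P_{T|Z}$. On two samples, Alice announces whether she holds $x_1$ and $x_2$ in some order. Bob does the same for $y_1$ and $y_2$. If both do, each outputs the order, and otherwise both output a constant. The outputs always agree, while $H(U|F,Z^2)>0$. This is impossible because $Z$ is blocking, and the claim follows.

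In case 2, a product set inside $\cT$ has a single row or a single column. Hence $X-Z-Y$, and $I(T;Z)\ge C(X;Y)$.

In case 3, let $\mathcal R$ be a largest product set inside $\cT$, so that $H(T|Z)\le\log|\mathcal R|$. Let $W$ be the image of $\mathcal R$ under a uniformly random automorphism, and draw $T$ uniformly from $W$. Then $T\sim P$, $X-W-Y$ and $H(T|W)=\log|\mathcal R|$. Again $I(T;Z)\ge C(X;Y)$.

\textbf{Case 4:} Let $T=(T',T'')$ have independent components. Since the parties may ignore a component, $Z$ is blocking for each of them. By independence, $I(T;Z)\ge I(T';Z)+I(T'';Z)$. Thus $\lambda^\star$ is superadditive. The common information is subadditive, and the result follows.

\section{Summary and Concluding Remarks}\label{SEC:sum}

We studied public discussion against eavesdroppers who choose what to observe. For the DSBS, reading an adaptively chosen subset after the discussion has the same threshold as reading a random subset. For every finite source, arbitrary storage has the same threshold as the best memoryless observation of equal rate. For the classes in Theorem~\ref{TH:wyner}, that threshold is Wyner's common information.

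Three questions remain open. First, our codes have very small rates, and the capacities below the thresholds are unknown. Second, we have not determined the type II threshold for general sources. Third, we do not know whether $\lambda^\star(P)=C(X;Y)$ for every finite source. This equality is not automatic, because a blocking $Z$ need not allow the eavesdropper to produce a variable that makes $X$ and $Y$ conditionally independent \cite{PGR}.

\appendices

\section{Proof of Lemma~\ref{LEM:std}}\label{APP:std}

For part 2, discard the pairs $(u,e)$ with $P_{U|E}(u|e)>2^{-t}$, at a cost of at most $\epsilon$. Fix $e$ and a value $z$ of the $r$-bit function, and let $p_z$ be the remaining conditional mass. The squared weights sum to at most $2^{-t}p_z$. By 2-universality and the Cauchy--Schwarz inequality, the hashed measure is at expected $\ell_1$ distance at most $(2^{s-t}p_z)^{1/2}$ from the uniform measure of the same mass. The claim follows because $\sum_z\sqrt{p_z}\le2^{r/2}$.

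For part 3, run the protocol $N$ times, reconcile with at most $N(h_0+\eta/4)$ bits, and hash with a publicly drawn function. The second moment of $-\log\Pb(U|F,Z^k)$ is bounded in terms of the alphabet of $U$ alone. By Chebyshev's inequality, the hypothesis of part 2 holds with $t=N(h_0+3\eta/4)$ and $\epsilon=O(1/N)$, uniformly over the laws in question.

\section{Proof of Lemma~\ref{LEM:pin}}\label{APP:pin}

We use the known fact that conditioning on a few random coordinates makes further random coordinates almost independent \cite{RT}. Let $T^{n_0}\sim Q$, and let $I_1,I_2,\dots$ be independent uniform positions. Put
\[
C_r=(I_j,T_{I_j})_{j\le r},\qquad g_r=H(T_{I_{r+1}}|I_{r+1},C_r).
\]
The sequence $g_r$ is nonincreasing and lies in $[0,\log|\cT|]$. For any integer $L\ge1$ there is thus an $r<Lk$ with $g_r-g_{r+k}\le(\log|\cT|)/L$.

Run the protocol on $\mathbf I=(I_{r+1},\dots,I_{r+k})$. Given $(\mathbf I,C_r)$, the divergence of the law of the $k$ sampled values from the product of its marginals has mean
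\[
kg_r-\textstyle\sum_{j=0}^{k-1}g_{r+j}\le k(\log|\cT|)/L.
\]
For a value $c$ of $C_r$, let $\nu_c\in\mathfrak M$ be the empirical measure of the $n_0$ PMFs $Q_{T_i|C_r=c}$. By Pinsker's inequality and \eqref{EQ:cont}, we can choose $L$, depending only on $k$, $\delta$ and $|\cT|$, so that
\begin{equation}
H_Q(U|F)\ge H_Q(U|F,C_r)\ge\Ex H_{\nu_{C_r}}(U|F^\circ,Z^k)-\delta.\label{EQ:pin}
\end{equation}

Since $P^{n_0}$ is a product law, $n_0I(\nu_c)\le D(Q_{T^{n_0}|C_r=c}\|P^{n_0})$. Averaging over $c$ and using $I(T^{n_0};C_r)\le r\log|\cT|$ gives
\[
n_0\,\Ex I(\nu_{C_r})\le D(Q\|P^{n_0})+Lk\log|\cT|.
\]
Also, $\bar\nu_c$ is the conditional mean of the empirical PMF of $T^{n_0}$. By convexity, $\Ex\|\bar\nu_{C_r}-P\|\le\Ex_Q\Delta$. Substituting \eqref{EQ:univ} and these two bounds into \eqref{EQ:pin} proves the lemma for all $n_0\ge Lk(\log|\cT|)/(\delta\lambda_1)$.

\end{document}
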